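# Amortized Inference Regularization at Infinite Capacity: Sharp Rates and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder with an unrestricted Gaussian decoder can memorize its training set. Adding noise to the encoder's input improves test log-likelihood in practice, but it has been unclear how much a change to inference alone can accomplish. We answer this question for models of infinite capacity, trained with $k$ importance samples on $n$ draws from a $\beta$-Hölder density bounded away from zero on the $d$-dimensional torus, where $0<\beta\le2$. For $d\le4$, encoder noise alone yields the minimax rate up to logarithmic factors, already with $k=1$. For $d\ge4$, the worst-case excess test loss at the best noise level is
$$
n^{-\frac{2\beta}{2\beta+d}}+\big(n^2k^{d-4}\big)^{-\frac{2\beta}{d(\beta+2)}}+\frac kn ,
$$
with upper and lower bounds that match up to logarithmic factors. Above dimension four, the denoising variational autoencoder is therefore polynomially suboptimal at every noise level. Importance weighting restores optimality exactly when $k$ lies between $n^{\beta/(2\beta+d)}$ and $n^{d/(2\beta+d)}$.

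## 1 Introduction

Variational autoencoders [2] and importance-weighted autoencoders [3] maximize lower bounds on the log-likelihood. Shu et al. [1] argued that the slack in these bounds can be useful, and proposed *amortized inference regularization* (AIR): weaken the encoder, for instance by perturbing its input, so that the generator overfits less. Their experiments showed three patterns. Increasing the noise moves the model from overfitting to underfitting. More importance samples reduce the underfitting. The best noise level grows with the number of importance samples. Their theory describes the optimal encoder for a fixed decoder and the optimal decoder for a fixed encoder, and it orders the regularizers by strength. It does not bound the test log-likelihood.

We determine the test log-likelihood in a setting where AIR has to do all the work. The prior, the encoder and the decoder's mean and variance functions have unlimited capacity, and they are trained jointly. We prove that AIR turns this ill-posed problem into an estimator that is minimax optimal, up to logarithms, in every dimension. We also find the numbers of importance samples for which it does so. All three experimental patterns appear in the resulting rates.

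The mechanism is thresholding. The inference gap charges each decoder component a price that depends on its width, and a component is useless for fitting sampling noise if the price exceeds that noise. The price and the noise scale in the same way at all widths precisely in dimension four.

## 2 Background and Notation

### 2.1 Generative and Inference Models

Data lie on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$. We write $|x|$ for the distance from $x$ to $0$ and $B(x,r)$ for a ball. Let $\varphi_s$ be the density of $\mathcal N(0,s^2I)$ reduced modulo $\mathbb Z^d$, with $\varphi_\infty=1$.

A generative model $\theta$ consists of a standard Borel latent space, a prior $\Pi$, and measurable functions $\mu(z)\in\mathbb T$ and $s(z)\in(0,\infty]$. Its decoder and marginal are
$$
\kappa_z(x)=\Big(1-\frac1n\Big)\varphi_{s(z)}(x-\mu(z))+\frac1n,\qquad p_\theta=\int\kappa_z\,d\Pi(z).
$$
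Let $\Theta_T$ be the set of models with $s(z)\ge e^{-T}$ for all $z$. Training takes place over $\Theta_\Lambda$, where
$$
L=\ln n,\qquad \Lambda=L^{d+13}.
$$
The term $1/n$ and the floor on $s$ keep log-densities finite. Without a floor the likelihood is unbounded [5]. Our floor is smaller than every power of $n$, so it permits memorization.

An inference model $f$ maps each $y\in\mathbb T$ to a distribution $f(y)$ on the latent space, with a positive, jointly measurable density $\rho(y,z)$ relative to $\Pi$. There is no other restriction. In the terminology of [1], the variational, amortization and generator families all have infinite capacity. Fixing a standard Gaussian prior would change nothing, since every $\Pi$ is a measurable image of one.

### 2.2 The Denoising Importance-Weighted Objective

Fix a noise level $\sigma\in(0,1]$ and an integer $1\le k\le n$. For a distribution $Q$ on $\mathbb T$, let $\mathbb E_Q$ denote expectation over
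$$
x\sim Q,\qquad y\sim\varphi_\sigma(\cdot-x),\qquad z,z_1,\dots,z_k\overset{\text{iid}}\sim f(y).
$$
Let $P_n$ be the empirical distribution of the training set $x^{(1)},\dots,x^{(n)}$. The objective of [1] is
$$
\mathcal L(\theta,f)=\mathbb E_{P_n}\ln\frac1k\sum_{j=1}^k\frac{\kappa_{z_j}(x)}{\rho(y,z_j)} .
$$
Only the encoder sees the noise. The case $k=1$ is the denoising variational autoencoder (DVAE), introduced in [4].

### 2.3 Test Set Suboptimality

The training points are independent draws from a distribution $P$ with density $p_*$ in
$$
\mathcal H=\{p:\ p\text{ is a density},\ p\ge b,\ \|p\|_{C^\beta}\le K\},\qquad 0<b<1<K,\quad 0<\beta\le2.
$$
A *training rule* is any measurable procedure that returns a pair $(\hat\theta,\hat f)$ within $n^{-2}$ of the supremum of $\mathcal L$. Its worst-case loss in test log-likelihood is
$$
\mathcal R(\sigma,k)=\sup_{p_*\in\mathcal H}\mathbb E\,D(p_*\,\|\,p_{\hat\theta}),
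$$
where $D$ is the Kullback–Leibler divergence. All our bounds, upper and lower, hold for every training rule. The minimax risk over all estimators is of order [6]
$$
r_n=h_n^{2\beta},\qquad\text{where } h_n=n^{-1/(2\beta+d)}.
$$

Constants $c,C>0$ depend only on $(d,\beta,b,K)$, and $n$ is assumed large in terms of these. The symbols $\lesssim$, $\gtrsim$ and $\approx$ hide factors $CL^C$, uniformly in $\sigma$ and $k$. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $Qg=\int g\,dQ$.

The closest earlier rates rely on restricting the generator. Kwon and Chae [7] obtain the minimax Hellinger rate up to logarithms, for all $\beta$ and on $\mathbb R^d$, by maximizing the exact likelihood over networks of a tuned width. The excess risk bound of Tang and Yang [8] involves the complexity of both networks. Nonparametric maximum likelihood regularizes itself when the component variance is fixed [9], whereas here the variance is learned. Futami and Fujisawa [10] give decoder-independent generalization bounds for the reconstruction loss of vector-quantized autoencoders. These works do not determine the test log-likelihood as a function of $\sigma$ and $k$.

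## 3 Amortized Inference Regularization as Thresholding

### 3.1 The Price of a Narrow Component

Normalize the importance weights by the true density:
$$
V=\frac{\kappa_z(x)}{\rho(y,z)\,p_*(x)} .
$$
Let $\bar V$ be the average of this quantity over $z_1,\dots,z_k$, so that $\mathcal L-P_n\ln p_*=\mathbb E_{P_n}\ln\bar V$. For a fixed model, the inference gap is asymptotically the relative variance of the weights divided by $2k$ [11, 12]. We need a substitute that holds for all $k$ and all models. It uses the convex function
$$
\Psi(u)=e^{-u}-1+u .
$$

**Lemma 1.** *If $\bar U$ is the average of $k$ independent copies of an integrable variable $U\ge-1$, then*
$$
\mathbb E\Psi(\bar U)\ge\max\{\Psi(\mathbb EU),\ k\,\mathbb E\Psi(U/k)\}.
$$

The first term will measure the error of $p_\theta$, and the second the cost of inference. Define the *price* of a component of width $s$ by
$$
\lambda(s)=\frac1k\left[\Big(1+\frac{2\sigma^2}{s^2}\Big)^{d/4}-1\right],
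$$
and put $\Gamma_t(w)=\min\{w,\ w\lambda(t)+kw^2\lambda(t)^2\}$. No encoder can avoid this price.

**Lemma 2.** *There is a constant $h_0>0$ with the following property. Let $0\le r_0\le\sigma$, and let $Q$ satisfy $Q(B(x,r))\ge cr^d$ for all $x$ and all $r\in[r_0,1]$. For any $(\theta,f)$, set*
$$
J=\mathbb E_Q\big[\mathbf 1\{s(z)\ge r_0\}\,k\Psi((V-1)/k)\big].
$$
*Then, for all $t\le h_0$,*
$$
J\ge c\int_{r_0\le s\le h_0}\min\{1,\lambda(s)\}\,d\Pi,\qquad J\ge c\,\Gamma_t\big(\Pi\{r_0\le s\le t\}\big).
$$

Conversely, a smooth density can be represented cheaply, because it needs prior mass only $O(s^\beta)$ at width $s$. Multiscale Gaussian expansions have been used for location–scale mixtures before, for example in [13]. We pair such an expansion with an encoder adapted to $\lambda$.

**Lemma 3.** *For each $p_*\in\mathcal H$ and $t\in[1/n,1]$ there is a pair $(\theta_t,f_t)$, independent of the sample and with $\theta_t\in\Theta_{2L}$, such that*
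$$
\mathbb E\big[P_n\ln p_*-\mathcal L(\theta_t,f_t)\big]_+\lesssim E(t):=t^{2\beta}+\frac1n+\frac{N_t+N_t^2}{k},
$$
*where $N_t=t^\beta\big[(\sigma/t)^2+(\sigma/t)^{\max\{2,d/2\}}\big]$.*

### 3.2 How Much Can the Generator Overfit?

Following a standard device in likelihood theory [14], let $\ell(v)=2\ln\frac{1+v}2\ge\ln v$. Define
$$
\mathcal I(\theta,f)=\mathbb E_{P_n}\ell(\bar V),\qquad \mathcal C(\theta)=\sup_{t\le h_0}\Gamma_t(\Pi\{s\le t\}),\qquad \eta=\min\Big\{1,\frac k{n\sigma^d}\Big\}.
$$
Thus $\mathcal L-P_n\ln p_*\le\mathcal I$. The first bound says that the objective overfits no more than a model with about $k/\sigma^d$ parameters.

**Proposition 1.** *Let $T\in[L,\Lambda]$. With probability at least $1-1/n$, for all $\theta\in\Theta_T$ and all $f$,*
$$
\mathcal I(\theta,f)\le-c\big[H^2(p_\theta,p_*)+\mathcal C(\theta)\big]+CT\eta .
$$

The sampling noise seen by a component of width $s$ is about $(ns^d)^{-1/2}$. When the price exceeds this noise, the term $\eta$ disappears. Below, $S_M$ is the low-pass filter at frequency $M$ defined in Appendix A, and $s_n=(L^4/n)^{1/d}$.

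**Proposition 2.** *Let $T\in[L,\Lambda]$ and $h\in[Ls_n,h_0]$. Suppose that*
$$
n\sigma^d\ge k^2TL^{d+5},\qquad \lambda(s)\ge L^2(ns^d)^{-1/2}\quad\text{for all }s\le h. \tag{1}
$$
*There is a random variable $\xi\ge0$ with*
$$
\mathbb E\xi\le C\Big(\frac{L^{d+2}}{nh^d}+\|p_*-S_{L/h}\,p_*\|_\infty^2\Big)
$$
*such that, with probability at least $1-1/n$, for all $\theta\in\Theta_T$ and all $f$,*
$$
\mathcal I(\theta,f)\le-c\big[H^2(p_\theta,p_*)+\mathcal C(\theta)\big]+\xi .
$$

The price $\lambda(s)$ plays the role of a level-dependent wavelet threshold [15], and the proof uses offset Rademacher processes in the spirit of [16]. For $k=1$, optimizing out the encoder also gives a relative of the smoothed likelihood of [17].

### 3.3 Denoising Suffices up to Dimension Four

For $s\ge\sigma$ the price is of order $\sigma^2/(ks^2)$. If $d\le4$, it grows at least as fast as the sampling noise when $s$ decreases. Matching the two at width $h_n$ therefore controls all narrower components.

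**Theorem 1.** *Let $d\le4$, $1\le k\le n^{\beta/(2\beta+d)}$ and $\sigma^2=L^{40}\,k\,h_n^{\beta+2}$. Then $\mathcal R(\sigma,k)\lesssim r_n$. In particular, the infinite-capacity DVAE is minimax optimal up to logarithmic factors.*

## 4 Sharp Rates for Importance-Weighted Autoencoders

### 4.1 Underfitting and Overfitting

For $d>4$, the sampling noise grows faster than $s^{-2}$. The price keeps up only at widths below $\sigma$, where it is of order $(\sigma/s)^{d/2}/k$. At those widths it exceeds the noise when $n\sigma^d$ exceeds $k^2$. The finest scale that the model resolves turns out to be
$$
\tau(\sigma,k)=\max\left\{\Big(\frac{\sigma^2}k\Big)^{\frac1{\beta+2}},\ \Big(\frac{\sigma^d}{k^2}\Big)^{\frac1{2\beta+d}},\ \frac\sigma{k^{1/d}}\right\}.
$$

**Theorem 2.** *Let $d\ge4$. For all $\sigma\in(0,1]$ and $1\le k\le n$,*
$$
\tau^{2\beta}\lesssim\mathcal R(\sigma,k)\lesssim\tau^{2\beta}+\eta .
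$$
*Moreover,*
$$
\mathcal R(\sigma,k)\approx
\begin{cases}
\tau^{2\beta}+\eta&\text{if } n\sigma^d\le k^2L^{d+7},\\[2pt]
\tau^{2\beta}&\text{if } n\sigma^d\ge k^2L^{2d+18}.
\end{cases}
$$

The underfitting term $\tau^{2\beta}$ increases with $\sigma$ and decreases with $k$. The overfitting term $\eta$ does the opposite, and it switches off within a polylogarithmic window around $n\sigma^d=k^2$. If $\sigma^d\le k/n$, then $\eta=1$ and the risk does not decay at any polynomial rate. The noise is therefore essential.

### 4.2 How Many Importance Samples Are Best?

**Theorem 3.** *Let $d\ge4$. For all $1\le k\le n$,*
$$
\inf_{0<\sigma\le1}\mathcal R(\sigma,k)\approx n^{-\frac{2\beta}{2\beta+d}}+\big(n^2k^{d-4}\big)^{-\frac{2\beta}{d(\beta+2)}}+\frac kn .
$$
*This rate is attained at a noise level with $\sigma^d\approx\min\{k^2/n,\ kh_n^d,\ 1\}$.*

For $d>4$, the best rate of the DVAE is $n^{-4\beta/(d(\beta+2))}$, which is polynomially worse than $r_n$. With $k=\lfloor n^\alpha\rfloor$, the tuned model has risk $\approx r_n$ if and only if
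$$
\frac\beta{2\beta+d}\le\alpha\le\frac d{2\beta+d}.
$$
For example, if $d=8$ and $\beta=2$, the DVAE attains $n^{-1/4}$, while every $k$ between $n^{1/6}$ and $n^{2/3}$ attains the optimal $n^{-1/3}$.

Shu et al. [1] proved that importance sampling weakens AIR. Theorem 3 shows that it also changes the shape of the regularizer: more noise with more samples achieves what no noise level achieves with one sample. Rainforth et al. [18] found that large $k$ degrades the encoder's gradient estimates. The term $k/n$ is a separate, statistical drawback that remains under exact optimization.

## 5 Conclusion

Regularizing inference is enough to make an unrestricted generator learn at the minimax rate, up to logarithms. Encoder noise achieves this by itself up to dimension four. In higher dimensions it must be combined with a polynomial number of importance samples from an explicit range.

The results concern global optimization, fixed dimension, isotropic decoders and $\beta\le2$, and we have not optimized the logarithmic factors. The upper bounds hold for any floor on $s$ between $e^{-\Lambda}$ and $n^{-2}$, whereas our lower-bound proofs use the very low floor. Smoother densities, Gaussian variational families and weight-normalized encoders remain open.

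## A Auxiliary Facts

**Gaussian bounds.** For $0<s\le1$,
$$
cs^{-d}e^{-|x|^2/2s^2}\le\varphi_s(x)\le Cs^{-d}e^{-|x|^2/4s^2}. \tag{2}
$$
The Fourier coefficients of $\varphi_s$ are $e^{-2\pi^2s^2|m|^2}$, $m\in\mathbb Z^d$.

**Scalar inequalities.** On $[-1,\infty)$, $\Psi(u)$ is within constant factors of $u^2/(1+|u|)$. Hence, for $p\ge0$ with $\int p\le1$,
$$
P\Psi(p/p_*-1)\ge cH^2(p,p_*),\qquad \|p-p_*\|_1\le2H(p,p_*). \tag{3}
$$
Put $w=\sqrt{(1+v)/2}$ and $\ell_1(v)=4(w-1)$. Then $\ell(v)=4\ln w$ and $\ell_1(v)=v-1-2(w-1)^2$. So there is an absolute constant $\gamma\in(0,1/2]$ with
$$
\ell(v)\le\ell_1(v)\le v-1-2\gamma\Psi(v-1)\qquad(v\ge0). \tag{4}
$$
For $v\ge n^{-C}$,
$$
v-1-\ln v\le C'L(\sqrt v-1)^2\le C'L(v-1)^2. \tag{5}
$$
Since $p_\theta\ge1/n$, this gives the upper bound in
$$
H^2(p_\theta,p_*)\le D(p_*\|p_\theta)\le CL\,H^2(p_\theta,p_*). \tag{6}
$$

**Regular samples.** With probability at least $1-1/n$,
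$$
cr^d\le P_n(B(x,r))\le Cr^d\qquad\text{for all }x\text{ and all }r\in[s_n,1]. \tag{7}
$$
To see this, partition $\mathbb T$ into equal cubes of diameter between $s_n/4$ and $s_n/2$. Each has expected count at least $cL^4$. By Chernoff's inequality and a union bound, all counts are within a factor of two of their means.

**Low-pass filters.** Fix a smooth even function $\vartheta$ on $\mathbb R^d$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. For $M\ge1$, let $S_M$ have Fourier multiplier $\vartheta(m/M)$. Its kernel has $L^1$ norm at most $C$ and supremum at most $CM^d$. The corresponding Euclidean kernel has integral one and vanishing first moments, so Taylor's formula gives
$$
\|p_*-S_Mp_*\|_\infty\le CM^{-\beta}. \tag{8}
$$

**Contraction with an offset [19].** Let $\epsilon_i$ be independent uniform signs, let $\chi$ be $A$-Lipschitz, and let $u_i$ and $O$ be real functions of an index $\theta$. Then
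$$
\mathbb E\sup_\theta\Big[\sum_i\epsilon_i\chi(u_i(\theta))-O(\theta)\Big]\le\mathbb E\sup_\theta\Big[A\sum_i\epsilon_iu_i(\theta)-O(\theta)\Big]. \tag{9}
$$

## B Proofs

### Proof of Lemma 1

The first bound is Jensen's inequality. For the second, use independence and $a^k\ge1+k(a-1)$ for $a\ge0$:
$$
\mathbb E\Psi(\bar U)=(\mathbb Ee^{-U/k})^k-1+\mathbb EU\ge k(\mathbb Ee^{-U/k}-1)+\mathbb EU=k\,\mathbb E\Psi(U/k).\qquad\blacksquare
$$

### Proof of Lemma 2

Fix $z$ with $s=s(z)\in[r_0,h_0]$, and write $\mu=\mu(z)$, $\alpha=\kappa_z/p_*$ and $\rho=\rho(y,z)$. Define
$$
e(y)=\int\varphi_\sigma(y-x)\frac{(\alpha(x)-\rho)^2}{\alpha(x)+k\rho}\,dQ(x),\qquad j(z)=\int e(y)\,dy .
$$
The lower bound $\Psi(u)\ge cu^2/(1+|u|)$ gives $J\ge c\int_{r_0\le s\le h_0}j\,d\Pi$. Also $J<\infty$, since $\mathbb E_Q V<\infty$ for $\theta\in\Theta_\Lambda$; if $J$ were infinite there would be nothing to prove.

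By (2), there are constants $c_0$ and $K_0$ such that
$$
\alpha\ge16c_0s^{-d}\ \text{ on }B(\mu,2s),\qquad \alpha(x)\le c_0s^{-d}\ \text{ if }|x-\mu|\ge K_0s .
$$
Set $h_0=1/(2K_0+4)$, and let $K_1\ge8$ be a large constant.

**Part 1: widths $s\le\sigma/K_1$.** Put $M=(\sigma/s)^d$ and $\bar\rho=\sigma^d\rho$, and take $y\in B(\mu,\sigma)$. If $\bar\rho\le8c_0M$, then $\rho\le\alpha/2$ on $B(\mu,s)$. Integrating over that ball gives
$$
e(y)\ge c\sigma^{-d}\frac M{M+k\bar\rho}. \tag{10}
$$
Next consider the ball of radius $\sigma/8$ centered at $\mu+(3\sigma/8)\mathbf e_1$. By (2), $\alpha\le\sigma^{-d}$ on this ball when $K_1$ and $n$ are large. If $\bar\rho\ge2$, integrating over it gives
$$
e(y)\ge c\sigma^{-d}\bar\rho/k. \tag{11}
$$
Choose $K_1$ so that also $8c_0M\ge2$. If $\bar\rho<2$, then (10) applies and implies (11), because $M/(M+2k)\ge1/(3k)$. If $\bar\rho>8c_0M$, then (11) applies and implies (10), because $M/(M+k\bar\rho)\le C/k$. Both bounds therefore hold for every $\bar\rho$, and
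$$
e(y)+J\rho\ge c\sigma^{-d}\Big[\frac M{M+k\bar\rho}+\frac{(1+kJ)\bar\rho}k\Big]\ge c\sigma^{-d}\min\Big\{1,\frac{\sqrt{(1+kJ)M}}k\Big\}.
$$
The last step is immediate if $k\bar\rho\le M$, and follows from the AM–GM inequality otherwise. Since $\lambda(s)\le C\sqrt M/k$, integration over $y$ yields
$$
j(z)+J\int\rho(y,z)\,dy\ge c\min\{1,\sqrt{1+kJ}\,\lambda(s)\}. \tag{12}
$$

**Part 2: widths $s>\sigma/K_1$.** Let $r=\min\{\sigma,s\}\ge r_0$, and let $A(y)$ be the $Q$-average of $\sqrt\alpha$ over $B(y,r)$. We have
$$
\frac{(\alpha-\rho)^2}{\alpha+k\rho}\ge\frac{(\sqrt\alpha-\sqrt\rho)^2}k .
$$
For $|v|\le r$, the ball $B(y+v,r)$ has $Q$-mass at least $c\sigma^d$, and $\varphi_\sigma(y-\cdot)\ge c\sigma^{-d}$ on it. Jensen's inequality gives $(A(y+v)-\sqrt{\rho(y,z)})^2\le Ck\,e(y)$. Comparing with $v=0$ and integrating,
$$
\|A(\cdot+v)-A\|_2^2\le Ck\,j(z)\qquad(|v|\le r).
$$
Now take $v=(K_0+2)s\,\mathbf e_1$ and divide it into at most $Cs/\sigma$ steps of length at most $r$. The triangle inequality gives $\|A(\cdot+v)-A\|_2^2\le C(s/\sigma)^2k\,j(z)$.

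For $y\in B(\mu,s)$ we have $A(y)\ge4\sqrt{c_0}\,s^{-d/2}$ and $A(y+v)\le\sqrt{c_0}\,s^{-d/2}$. So the squared norm is at least $c$, and
$$
j(z)\ge c\sigma^2/(ks^2)\ge c\lambda(s).
$$
In this range $k\lambda(s)\le C$, which implies $\sqrt{1+kJ}\,\lambda(s)\le C(\lambda(s)+J)$. Hence
$$
j(z)+J\ge c\sqrt{1+kJ}\,\lambda(s). \tag{13}
$$

**Part 3: integration over the prior.** Integrate (12) and (13), using $\iint\rho\,d\Pi\,dy=1$:
$$
J\ge c\int_{r_0\le s\le h_0}\min\{1,\sqrt{1+kJ}\,\lambda(s)\}\,d\Pi .
$$
This proves the first claim. Let $w=\Pi\{r_0\le s\le t\}$. Since $\lambda$ is decreasing, either $J\ge cw$ or $J\ge cw\lambda(t)\sqrt{1+kJ}$. The latter implies both $J\ge cw\lambda(t)$ and $J\ge c^2kw^2\lambda(t)^2$. ∎

### Proof of Lemma 3

**Part 1: the generator.** By (8), $D_j=(S_{2^j}-S_{2^{j-1}})p_*$ has supremum norm at most $C2^{-j\beta}$. The multipliers $\vartheta(m/2^{j+1})e^{2\pi^2|m|^2/4^j}$ are dilates of one smooth compactly supported function, so they act uniformly boundedly on $L^\infty$. Applying them gives
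$$
D_j=\tilde g_j*\varphi_{2^{-j}},\qquad\|\tilde g_j\|_\infty\le C_12^{-j\beta}.
$$
Fix a large constant $j_0$ and let $j_1=\max\{j_0,\lceil\log_2(1/t)\rceil\}$. For $j_0<j\le j_1$, put $t_j=2^{-j}$ and $g_j=\tilde g_j+C_12^{-j\beta}\ge0$. The function
$$
F=S_{2^{j_0}}p_*-C_1\sum_{j_0<j\le j_1}2^{-j\beta}
$$
is at least $b/2$. It is a trigonometric polynomial of bounded degree with bounded coefficients. Therefore $F=g_{j_0}*\varphi_{t_{j_0}}$ with $0\le g_{j_0}\le C$, for a small enough constant $t_{j_0}$. Altogether,
$$
S_{2^{j_1}}p_*=\sum_{j=j_0}^{j_1}g_j*\varphi_{t_j},\qquad0\le g_j\le Ct_j^\beta,\qquad t_j\ge ct .
$$
Let $z=(j,\mu)$ have prior $g_j(\mu)\,d\mu$, which has total mass one. Give it center $\mu$ and width $t_j$. The resulting model $\theta=\theta_t$ satisfies $b/2\le p_\theta\le C$ and $\|p_\theta-p_*\|_\infty\le C(t^\beta+1/n)$. Bounding the mean and the standard deviation separately,
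$$
\mathbb E|P_n\ln(p_*/p_\theta)|\le C(t^{2\beta}+1/n). \tag{14}
$$

**Part 2: the encoder.** For a component of width $s$, let $v=\sqrt{s^2+2\sigma^2}$ and $A_s=(v/s)^{d/2}=1+k\lambda(s)$. Define
$$
m_z(y)=\Big(1-\frac1n\Big)A_s\varphi_v(y-\mu)+\frac1n,\qquad Z(y)=\int m_z(y)\,d\Pi,\qquad\rho(y,z)=\frac{m_z(y)}{Z(y)} .
$$
The Euclidean Gaussian densities $\mathcal N_s$ satisfy $\mathcal N_s^2*\mathcal N_\sigma=A_s^2\mathcal N_v^2$. Expanding the square therefore gives
$$
\iint_{\mathbb R^{2d}}\mathcal N_\sigma(y-x)\frac{(\mathcal N_s(x)-A_s\mathcal N_v(y))^2}{A_s\mathcal N_v(y)}\,dx\,dy=A_s-2+A_s=2k\lambda(s).
$$
By the inequality $(\sum a_i)^2/\sum b_i\le\sum a_i^2/b_i$, periodizing and mixing in the uniform density cannot increase this integral. Thus
$$
\iint_{\mathbb T^2}\varphi_\sigma(y-x)\frac{(\kappa_z(x)-m_z(y))^2}{m_z(y)}\,dx\,dy\le2k\lambda(s). \tag{15}
$$
There are $O(L)$ levels. Since $\beta\le2$, each satisfies $t_j^\beta k\lambda(t_j)\le CN_t$. It follows that
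$$
\int k\lambda(s)\,d\Pi\le CLN_t,\qquad Z\le C(1+LN_t).
$$
Given $(x,y)$, the weight $W=\kappa_z(x)/\rho(y,z)$ has mean $p_\theta(x)$, is at least $n^{-C}$, and satisfies
$$
\operatorname{Var}W\le\mathbb E(W-Z(y))^2=Z(y)\int\frac{(\kappa_z(x)-m_z(y))^2}{m_z(y)}\,d\Pi .
$$
By (5), the average $\bar W$ of $k$ weights obeys
$$
0\le\ln p_\theta(x)-\mathbb E\ln\bar W\le CL\operatorname{Var}(W)/k .
$$
Average over $x\sim P$ and $y$ using (15). The result is at most $CL^3(N_t+N_t^2)/k$. Adding (14) completes the proof. ∎

### Proof of Proposition 1

If $\eta=1$, the claim follows from $\mathcal I\le P_n\ell(p_\theta/p_*)\le CT$ and $H^2+\mathcal C\le3$. Assume $\eta<1$, so that $\sigma>n^{-1/d}$.

For fixed bounded functions $0\le u\le1$ and $v\ge0$, the inequality $w^u\le1+u(w-1)$ gives
$$
Pe^{u\ell(v)/4}\le1+P[u\ell_1(v)]/4 .
$$
By Markov's inequality, with probability at least $1-e^{-a}$,
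$$
P_n[u\ell(v)]\le P[u\ell_1(v)]+4a/n. \tag{16}
$$
Consider the functions
$$
u=\frac{\varphi_\sigma(y-\cdot)}{\varphi_\sigma(0)},\qquad v=\frac1k\sum_{j=1}^k\frac{\omega_j\kappa_j}{p_*},
$$
where $\omega_j\in[0,n]$ and each $\kappa_j$ is a decoder density of width at least $e^{-T}$. They are described by $O(k)$ real parameters: $y$, the $\omega_j$, the centers, and the inverse widths in $[0,e^T]$. Both $u\ell(v)$ and $u\ell_1(v)$ are $e^{CT}$-Lipschitz in these parameters, in supremum norm. There is thus a $1/n$-net of size $e^{CkT}$. With probability at least $1-1/n$, (16) holds for all such $(u,v)$, with error term $CkT/n$.

Now fix $(\theta,f)$ and let $\omega_j=1/\rho(y,z_j)$, which has mean one. Truncating each $\omega_j$ at $n$ decreases $\ell(\bar V)$ by at most $2\sum_j\ln\max\{1,\omega_j/n\}$, whose mean is at most $2k/n$. Truncation can only decrease $\ell_1(\bar V)$.

Apply the uniform bound to the truncated weights, multiply by $\varphi_\sigma(0)\le C\sigma^{-d}$, average over $z_j\sim f(y)$, and integrate over $y$. This gives
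$$
\mathcal I\le\mathbb E_P\ell_1(\bar V)+CT\eta .
$$
Since $\mathbb E_P\bar V=1$, inequality (4) and Lemma 1 give
$$
\mathbb E_P\ell_1(\bar V)\le-\gamma P\Psi(p_\theta/p_*-1)-\gamma\,\mathbb E_P\,k\Psi((V-1)/k).
$$
Now use (3), and Lemma 2 with $Q=P$ and $r_0=0$. ∎

### Proof of Proposition 2

In Parts 1 and 3 we work on the event (7). Condition (1) implies $\sigma\ge s_n$. Define
$$
A=\{z:s(z)<s_n\},\qquad p_1=\int_{A^c}\kappa_z\,d\Pi,\qquad\Omega=\int_{s_n\le s\le h}\min\{1,\lambda(s)\}\,d\Pi .
$$
Let $J$ be as in Lemma 2, with $Q=P_n$ and $r_0=s_n$. Let $\chi(u)=u-\gamma\Psi(u)$, which is $2$-Lipschitz on $[-1,\infty)$.

**Part 1: removing the narrowest components.** Split $\bar V=\bar V_1+\bar V_2$ according to whether $z_j\notin A$ or $z_j\in A$. Then
$$
\ell(\bar V)\le\ell(\bar V_1)+2\ln(1+\bar V_2).
$$
Put $q=\int f(y)(A)\,dy$. By (2) and (7), $\varphi_\sigma*P_n\ge c$, so $z\in A$ with probability at least $cq$. Apply (4) and Lemma 1 to the weights $V\mathbf 1_{A^c}$. Since $k\Psi(-1/k)\ge1/(2k)$,
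$$
\mathbb E_{P_n}\ell(\bar V_1)\le P_n\chi(p_1/p_*-1)-\gamma J-cq/k. \tag{17}
$$

The uniform part of the decoder contributes at most $C/n$ to $\mathbb E_{P_n}\bar V_2$. For the Gaussian part $\varphi=\varphi_s(x-\mu)$, we use
$$
\ln\Big(1+\frac\varphi{\rho p_*}\Big)\le\ln(1+n^2\varphi)+\frac1{bn^2\rho}.
$$
For $z\in A$, (2) gives $\ln(1+n^2\varphi)\le CT\,\mathbf 1\{|x-\mu|\le Ls_n\}+n^{-2}$. By (7), the probability that both $z\in A$ and $|x-\mu(z)|\le Ls_n$ is at most $C\sigma^{-d}(Ls_n)^dq$. Subadditivity of $\ln(1+\cdot)$ over the $k$ samples now gives
$$
\mathbb E_{P_n}\ln(1+\bar V_2)\le\frac{CkTL^{d+4}}{n\sigma^d}\,q+\frac Cn\le\frac{Cq}{kL}+\frac Cn .
$$
The last term of (17) absorbs the term in $q$. Therefore
$$
\mathcal I\le P_n\chi(p_1/p_*-1)-\gamma J+C/n. \tag{18}
$$

**Part 2: the empirical process.** For a small constant $c_1$, define
$$
\xi_1=\sup_\theta\Big[(P_n-P)\chi(p_1/p_*-1)-c_1\|p_1-p_*\|_1^2-c_1\Omega\Big]_+ .
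$$
The pairs $(p_1,\Omega)$ form a separable subset of $C(\mathbb T)\times\mathbb R$, so $\xi_1$ is measurable. Taking the positive part amounts to adjoining the pair $(p_*,0)$. Let
$$
\nu=\frac1n\sum_i\frac{\epsilon_i\,\delta_{x^{(i)}}}{p_*(x^{(i)})}.
$$
Symmetrization and (9) give
$$
\mathbb E\xi_1\le\mathbb E\sup_\theta\big[4\nu(p_1-p_*)-c_1\|p_1-p_*\|_1^2-c_1\Omega\big]_+ . \tag{19}
$$

Write $S=S_{L/h}$ and $\Delta(s)=L(ns^d)^{-1/2}$. With probability at least $1-n^{-3}$,
$$
\|S\nu\|_\infty\le\Delta(h/L),\qquad\|\nu*\varphi_s\|_\infty\le\Delta(s)\quad\text{for all }s\in[s_n,1].
$$
Indeed, at a fixed point and width $s$, each quantity is a sum of independent centered terms. Their sizes and their total variance are at most $C/(ns^d)$. Bernstein's inequality bounds the probability of exceeding $\Delta(s)/2$ by $2e^{-cL^2}$, and a grid of polynomial size makes the bound uniform.

On this event, decompose
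$$
\nu(p_1-p_*)=\nu(S(p_1-p_*))+\nu((I-S)p_1)-\nu((I-S)p_*).
$$
The first term is at most $\Delta(h/L)\|p_1-p_*\|_1$. In the second, a component of width $s\in[s_n,h]$ contributes at most $C\Delta(s)$, which is at most $C\min\{1,\lambda(s)\}/L$ by (1). A component of width $s>h$ contributes at most
$$
C\sum_{|m|>L/h}e^{-2\pi^2h^2|m|^2}\le C/n .
$$
So the second term is at most $C\Omega/L+C/n$. The third term does not depend on $\theta$, and its mean absolute value is at most $Cn^{-1/2}\|p_*-Sp_*\|_\infty$.

Outside the event, the supremum in (19) is at most $Cn$. Maximizing over the value of $\|p_1-p_*\|_1$, we conclude that
$$
\mathbb E\xi_1\le C\big(\Delta(h/L)^2+1/n+\|p_*-Sp_*\|_\infty^2\big).
$$

**Part 3: conclusion.** By (3),
$$
P\chi(p_1/p_*-1)\le-\Pi(A)-cH^2(p_1,p_*).
$$
Lemma 2 gives $J\ge c\Omega$. For $c_1$ small enough, (18) becomes
$$
\mathcal I\le-c\big[\Pi(A)+H^2(p_1,p_*)+J\big]+\xi_1+C/n .
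$$
We have $H^2(p_\theta,p_*)\le2H^2(p_1,p_*)+2\Pi(A)$. For each $t\le h_0$, at least half of the mass $\Pi\{s\le t\}$ lies in $A$, or at least half lies in $\{s_n\le s\le t\}$. Lemma 2 therefore also gives $\mathcal C(\theta)\le C(\Pi(A)+J)$. Take $\xi=\xi_1+C/n$. ∎

### Proof of Theorem 1

We first record a reduction that is valid in every dimension. A trained pair satisfies
$$
\mathcal I(\hat\theta,\hat f)\ge\mathcal L(\theta_t,f_t)-P_n\ln p_*-n^{-2}.
$$
Combine this with Lemma 3, inequality (6), and the propositions with $T=\Lambda$. The exceptional events contribute $O(L/n)$ to the risk. For every $t\in[1/n,1]$, Proposition 1 gives
$$
\mathcal R\lesssim E(t)+\eta. \tag{20}
$$
When its hypotheses hold, Proposition 2 and (8) give
$$
\mathcal R\lesssim E(t)+\frac1{nh^d}+h^{2\beta}. \tag{21}
$$

Now let $d\le4$ and take $t=h=h_n$. Since $kh^\beta\le1$,
$$
\frac{n\sigma^d}{k^2}=L^{20d}(kh^\beta)^{d/2-2}\ge L^{20d}\ge\Lambda L^{d+5}.
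$$
We have $k\lambda(s)\ge c\min\{(\sigma/s)^2,(\sigma/s)^{d/2}\}$. For $s\le h$, the identity $h^\beta=(nh^d)^{-1/2}$ and the previous display give
$$
\frac{\sigma^2}{ks^2}=L^{40}h^\beta\Big(\frac hs\Big)^2\ge\frac{L^{40}}{\sqrt{ns^d}},\qquad\frac{(\sigma/s)^{d/2}}k\ge\frac{L^{10}}{\sqrt{ns^d}} .
$$
So (1) holds. Finally, $N_t=2L^{40}kr_n\lesssim1$, so $E(t)\lesssim r_n$. The claim follows from (21). ∎

### Proof of Theorem 2

For $d\ge4$, convexity of $u\mapsto u^{d/4}$ gives
$$
k\lambda(s)\ge\max\{(\sigma/s)^2,(\sigma/s)^{d/2}\}. \tag{22}
$$
In particular, the first condition in (1) implies the second for every $s$.

**Part 1: upper bounds.** If $\eta=1$, then $\mathcal R\le CL$ suffices. Otherwise $1\ge\tau\ge\sigma k^{-1/d}>n^{-1/d}$. The definition of $\tau$ gives $N_\tau\le2k\tau^{2\beta}$ and $N_\tau^2\le4k\tau^{2\beta}$. Thus (20) gives $\mathcal R\lesssim\tau^{2\beta}+\eta$.

If $n\sigma^d\ge k^2L^{2d+18}$, then (1) holds with $T=\Lambda$, and $\tau\ge h_n$. Taking $t=\tau$ and $h=\min\{\tau,h_0\}$ in (21) gives $\mathcal R\lesssim\tau^{2\beta}$.

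**Part 2: gains from memorization force test error.** Let $(\theta,f)$ be a trained pair. Obtain $\theta'\in\Theta_{10L}$ by replacing each width $s$ with $\max\{s,n^{-10}\}$. We claim that
$$
\mathcal L(\theta,f)-P_n\ln p_*\le\mathcal I(\theta',f)+C\Lambda\big(H^2(p_\theta,p_*)+n^{-2}\big). \tag{23}
$$

Let $A$ be the set of $z$ such that $s(z)<n^{-10}$ and $\mu(z)$ is within $n^{-9}$ of a training point. For $z\notin A$, the replacement does not decrease $\kappa_z$ at any training point. This is because a Gaussian density at radius $r$ increases with $s$ while $s\le r/\sqrt d$.

Let $\zeta\in[0,1]$ be the fraction of $\bar V$ contributed by samples in $A$. Let $\bar V'$ be the average weight under $\theta'$, and let $\bar\omega=k^{-1}\sum_j1/\rho(y,z_j)$. If $\zeta\le1/2$, then
$$
\ln\bar V\le\ln\bar V'-\ln(1-\zeta)\le\ell(\bar V')+2\zeta .
$$
If $\zeta>1/2$, we use $\ln\bar V\le C\Lambda+\bar\omega/n^2$ and $\ell\ge-2\ln2$. In both cases,
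$$
\ln\bar V\le\ell(\bar V')+C\Lambda\zeta+\bar\omega/n^2 .
$$
Since $\mathbb E_{P_n}\bar\omega=1$, it remains to bound the mean of $\zeta$.

Change the prior to $(1+\mathbf 1_A)\Pi/(1+\Pi(A))$, keeping the decoder and the distributions $f(y)$. This multiplies $\bar V$ by $(1+\zeta)/(1+\Pi(A))$. Near-optimality gives
$$
\tfrac12\mathbb E_{P_n}\zeta\le\mathbb E_{P_n}\ln(1+\zeta)\le\Pi(A)+n^{-2}.
$$
Let $U$ be the union of the balls of radius $2n^{-9}$ around the training points. Then $P(U)\le n^{-2}$, and
$$
\tfrac12\Pi(A)\le\int_Up_\theta\le2P(U)+2H^2(p_\theta,p_*).
$$
This proves (23).

**Part 3: the overfitting lower bound.** Suppose $n\sigma^d\le k^2L^{d+7}$, and take $p_*=1$. We construct a model with latent space $\{0,1,\dots,n\}$. Component $0$ is uniform and has prior mass $1-1/n$. Component $i\ge1$ has center $x^{(i)}$, width $e^{-\Lambda}$ and prior mass $n^{-2}$. The encoder gives probability $1/2$ to component $0$ and probability $w_i(y)/2$ to component $i$, where
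$$
w_i(y)=\frac{\varphi_\sigma(y-x^{(i)})}{\sum_j\varphi_\sigma(y-x^{(j)})}
$$
are the kernel weights of [1, Lemma 1].

Let $N\sim\mathrm{Bin}(k,1/2)$ count the samples equal to $0$. Every importance weight is at least $n^{-3}$, so
$$
\bar V\ge Y:=\max\{n^{-3},\,2(1-1/n)N/k\}.
$$
We have $Y\le2$, $\mathbb EY\ge1-1/n$ and $\mathbb E(Y-1)^2\le2/k$. By (5), $\mathbb E\ln Y\ge-CL/k$.

Say that a *hit* occurs if $x=x^{(i)}$ and some $z_j=i$. On a hit, $\bar V\ge cn^{-3}e^{d\Lambda}\ge Ye^{\Lambda/2}$. On the event (7), summing (2) over annuli gives $\varphi_\sigma*P_n\le C(1+s_n^d/\sigma^d)$. Therefore
$$
w_i(y)\ge\frac c{n\sigma^d+L^4}\qquad\text{whenever }|y-x^{(i)}|\le\sigma .
$$
Given $x=x^{(i)}$, this condition on $y$ has probability at least $c$. A hit thus has probability at least $c\min\{1,k/(n\sigma^d+L^4)\}\ge c\eta/L^4$.

Our assumption on $\sigma$ implies $L/k\le\Lambda\eta/L^5$. Hence
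$$
\sup\mathcal L\ge c\Lambda\eta/L^4-CL/k\ge c\Lambda\eta/L^4 .
$$
Apply (23), and Proposition 1 with $T=10L$. With probability at least $1-2/n$, every trained pair satisfies
$$
c\Lambda\eta/L^4\le CL\eta+C\Lambda\big(H^2(p_\theta,p_*)+n^{-2}\big).
$$
Since $\eta\ge1/n$, this forces $H^2(p_\theta,p_*)\ge c\eta/L^4$. By (6), $\mathcal R\gtrsim\eta$.

**Part 4: the underfitting lower bound.** Set
$$
m=\lceil L^2/\tau\rceil,\qquad a=c_2m^{-\beta},\qquad t=L/m,\qquad p_*(x)=1+a\cos(2\pi mx_1),
$$
with $c_2$ small enough that $p_*\in\mathcal H$. Then $a^2\approx\tau^{2\beta}$ and $\tau/(2L)\le t\le\tau/L\le h_0$.

If $n\sigma^d\le k^2L^{d+7}$ and $L\eta\ge a^2$, Part 3 already gives $\mathcal R\gtrsim\tau^{2\beta}$. Two cases remain.

- If $L\eta<a^2$, apply Proposition 1 with $T=10L$. Here $a^2\ge1/n$ and $\tau\ge n^{-1/d}$.
- If $n\sigma^d>k^2L^{d+7}$, apply Proposition 2 with $T=10L$ and $h=h_0$. Here $\tau\ge h_n$, so $a^2\ge L^{d+2}/n$. Also $\|p_*-S_{L/h}p_*\|_\infty\le Ca$, so $\mathbb E\xi\le Ca^2$.

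In either case $t>n^{-10}$. Moreover, $P_n\ln p_*\le P_n(p_*-1)$, and the right side has mean $a^2/2$ and standard deviation at most $a^2$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$,
$$
P_n\ln p_*\le Ca^2,\qquad\mathcal I(\theta',f)\le-c\,\mathcal C(\theta')+Ca^2\quad\text{for all }\theta'\in\Theta_{10L}\text{ and all }f .
$$

Suppose that on this event some trained pair has $H^2(p_\theta,p_*)\le a^2/\Lambda$. The uniform model has objective zero, so $\mathcal L(\theta,f)\ge-n^{-2}$. Then (23) gives $\mathcal C(\theta')\le Ca^2$.

On the other hand, (3) gives $\|p_\theta-p_*\|_1\le a/4$, so
$$
\int p_\theta(x)\cos(2\pi mx_1)\,dx\ge a/4 .
$$
Components wider than $t$ contribute at most $e^{-2\pi^2L^2}\le a/8$ to this integral. Hence $\Pi\{s\le t\}\ge a/8$. The same holds for $\theta'$, because $t>n^{-10}$. We obtain $\Gamma_t(a/8)\le Ca^2$.

Since $a\le c_2L^{-2\beta}\to0$, the minimum defining $\Gamma_t(a/8)$ must be attained by its second argument. Thus
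$$
\lambda(t)\le Ca\le Ct^\beta,\qquad k\lambda(t)^2\le C .
$$
By (22), these imply $\sigma^2/k\le Ct^{\beta+2}$, $\sigma^d/k^2\le Ct^{2\beta+d}$ and $\sigma^d/k\le Ct^d$. Together they say that $\tau\le Ct$, which contradicts $t\le\tau/L$.

So with probability at least $1/2$, every trained pair has $H^2(p_\theta,p_*)>a^2/\Lambda$. By (6), $\mathcal R\gtrsim\tau^{2\beta}$. ∎

### Proof of Theorem 3

Let $F(k)=(n^2k^{d-4})^{-2\beta/(d(\beta+2))}$. Since $2\beta\le d$, we have $1/r_n\le\sqrt n\le nr_n=h_n^{-d}$. At $\sigma_0=(k^2/n)^{1/d}$, the three terms defining $\tau$ are
$$
F(k)^{1/(2\beta)},\qquad h_n,\qquad(k/n)^{1/d}. \tag{24}
$$

**Part 1: upper bound.** We apply Theorem 2 in three ranges of $k$.

- For $k\le1/r_n$, take $\sigma^d=\min\{1,L^{2d+18}k^2/n\}$. The last term in (24) is at most $h_n$, so $\tau^{2\beta}\lesssim F(k)+r_n$. If $\sigma<1$, the term $\eta$ is absent. If $\sigma=1$, it equals $k/n$.
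- For $1/r_n<k\le h_n^{-d}$, take $\sigma=h_nk^{1/d}$. Then $\eta=r_n$. Since $k^{2/d-1}\le k^{-1/2}\le h_n^\beta$, we also have $\tau=h_n$.
- For $k>h_n^{-d}$, take $\sigma=1$. Then $\eta=k/n$, and $\tau\le h_n$ because $\tau$ decreases in $k$.

**Part 2: lower bound.** Fix any $\sigma$. If $n\sigma^d\ge k^2$, then $\sigma\ge\sigma_0$, and (24) gives $\tau^{2\beta}\ge\max\{F(k),r_n\}$. Also $k/n\le n^{-1/2}\le r_n$. The claim follows from $\mathcal R\gtrsim\tau^{2\beta}$.

If $n\sigma^d<k^2$, Theorem 2 gives $\mathcal R\gtrsim\tau^{2\beta}+\eta$, and
$$
\eta\ge\max\Big\{\frac kn,\ \frac1k,\ \min\Big(1,\frac1{n\tau^d}\Big)\Big\}.
$$
The third entry shows that $\tau^{2\beta}+\eta\ge r_n$, whether $\tau\ge h_n$ or $\tau<h_n$. It remains to check that $F(k)\le\max\{1/k,r_n\}$.

The function $F$ is a nonincreasing power of $k$, with $F(1)\le1$ and $F(k_*)=r_n\le1/k_*$ at $k_*=r_n^{-1/2}$. Hence $F(k)\le1/k$ for $1\le k\le k_*$, and $F(k)\le r_n$ for $k\ge k_*$. ∎
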